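# Linear-Complexity Compressive Sensing with Small Integer Coefficients Has No Uniform Euclidean Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract—** Expander graphs allow a signal of length $n$ with $k=\Theta(n)$ nonzero entries to be measured and recovered with $O(n)$ additions and comparisons. Dense random matrices cost more, but they control the Euclidean error for every approximately sparse signal. We prove that these advantages are incompatible. Suppose that a matrix saves a constant fraction of the $n$ measurements and admits the uniform $\ell_2/\ell_1$ guarantee with $k=\Theta(n)$ and a fixed constant. Applying it with bounded integer coefficients then takes $\Omega(n\log\log n)$ operations. The same bound holds for an exact decoder that uses such operations and comparisons and never returns a false solution. Neither bound assumes anything about conditioning. An integer matrix of this kind with bounded entries needs $(\log n)^{\Omega(1)}$ nonzero entries in some row, which settles, for such matrices, the constant-degree case of a question of Guruswami, Lee and Wigderson. Arbitrary real weights with bounded row degree also fail if the girth tends to infinity, and they fail with high probability after a random perturbation of fixed relative size. If measurement noise must be tolerated as well, $\Omega(n\log n)$ additions are needed. Known constructions show that the obstruction disappears in $\ell_p$ for every $1\le p<2$.

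## I. INTRODUCTION

The aim of compressive sensing is to reconstruct $x\in\mathbb R^n$ from $m<n$ linear measurements $y=Ax$. Real signals are only approximately sparse, so much of the theory rests on the estimate of Candès, Romberg and Tao [1],

$$\|x-\hat x\|_2\le C_0\,\frac{\sigma_k(x)_1}{\sqrt k}\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

Here $\hat x$ is the reconstruction, and $\sigma_k(x)_p$ is the $\ell_p$ distance from $x$ to the vectors with at most $k$ nonzero entries. Dense random matrices satisfy (1) with $k$ proportional to $n$.

Xu and Hassibi [2] showed that exactly sparse signals can be handled far more cheaply in this regime. Their matrix is the adjacency matrix of a bounded-degree expander, and their decoder makes $O(n)$ additions, subtractions and equality tests. They also treated a two-level model of approximate sparsity, and named approximately sparse signals in noise as a direction for further work. The analysis was refined in [3], and expanders were shown to give an $\ell_1$ version of (1) [4], with linear recovery time when $k=\Theta(n)$ [5]. This left open whether (1) itself is available at linear cost.

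The question is a geometric one, because (1) asks for the kernel of $A$ to be a Euclidean section of $\ell_1^n$ [6], [7], [8]. Sections defined by sparse equations were constructed in [9], [10], [11]; those of [10], [11] reach constant distortion with $n^{\delta}$ nonzero entries per row. Guruswami, Lee and Wigderson [10] asked whether a constant, or even a polylogarithmic, number can suffice; see also [12, Question 1]. Guruswami, Manohar and Mosheiff [12] proved that *random* sparse signed biregular matrices fail, with polynomial distortion at constant degree. They build a sparse near-solution on a tree inside the graph, and then use a bound on the smallest singular value to move it into the kernel. A designed matrix may have neither large tree-like neighborhoods nor a spectral gap.

Other lower-bound methods meet a similar difficulty. Morgenstern's argument [13] needs large minors, and Ailon's bound for the Fourier transform [14] assumes a well-conditioned computation. The sparsity bound for restricted isometries in [15] concerns $k\le n/\mathrm{polylog}\,n$. Property (1) depends only on the kernel, so it says nothing directly about singular values.

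In this paper we prove that a subspace of proportional dimension described by $O(n)$ short integer equations always contains a vector close to a very sparse one. Auxiliary variables are allowed in the equations. For $k=\Theta(n)$, $n-m=\Omega(n)$ and fixed $C_0$, it follows that (1) requires $\Omega(n\log\log n)$ operations with bounded integer coefficients. This holds for encoders, and for exact decoders that check their answer as the one in [2] does. To our knowledge these are the first superlinear bounds that follow from (1) alone. We also treat arbitrary real weights, assuming either large girth or a small random perturbation. The polylogarithmic case of the question in [10] remains open, as does the case of finely tuned real weights on graphs with many short cycles.

The central idea is borrowed from Lück's approximation theorem for $L^2$-Betti numbers [16]. The nonzero singular values of an integer matrix have product at least one, so only a small fraction of them can be tiny. We use this in place of the spectral gap in [12], together with a rescaling that controls the auxiliary variables.

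Section II fixes the models. Section III proves the main inequality and applies it to matrices, encoders and decoders. Real weights are the subject of Section IV, and noisy measurements that of Section V.

## II. BACKGROUND AND PROBLEM FORMULATION

Throughout, $0<\rho<1$, $C\ge1$, and $k\ge2$ is an integer. A measurement matrix $A$ is real, of size $m\times n$, with

$$m\le(1-\rho)n. \tag{2}$$

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The *graph* of a matrix joins row $j$ to column $i$ when the corresponding entry is nonzero.

**Definition 1 (Spread).** *A subspace $E$ is $(k,C)$-spread if $\|v\|\le C\sigma_k(v)_2$ for all $v\in E$.*

This property passes to subspaces. It is unaffected by inserting or removing coordinates that vanish identically.

Suppose that some decoder, of any complexity, achieves (1). Taking $x=0$ shows that it returns $0$ on input $0$. Taking $x\in\ker A$ then shows that $\ker A$ is $(k,C_0\sqrt{n/k})$-spread. In the same way, the guarantee $\|x-\hat x\|\le C\sigma_k(x)_2$ makes $\ker A$ $(k,C)$-spread.

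A subspace of $\mathbb R^n$ has *distortion* at most $\kappa$ if $\sqrt n\|v\|\le\kappa\|v\|_1$ for all its vectors. Since $\|v\|_1\le\sqrt k\|v\|+\sqrt n\,\sigma_k(v)_2$, such a subspace is $(k,2\kappa)$-spread for every $k\le n/(4\kappa^2)$. It therefore suffices to prove lower bounds for spread subspaces.

An *operation of height $H$* forms $(au+bu')/c$ from two available numbers $u,u'$. Here $a,b,c$ are integers of absolute value at most $H$, and $c\ne0$. The available numbers are $0$, the inputs and the earlier results. Additions and subtractions have height one.

**Definition 2 (Encoder).** *An encoder of size $S$ and height $H$ for a linear map is a fixed sequence of $S$ operations of height $H$, after which every coordinate of the output is available.*

**Definition 3 (Checking decoder).** *A checking decoder for $A$, of order $k$, cost $S$ and height $H$, is a deterministic procedure with input $y\in\mathbb R^m$. It accesses real numbers only through operations of height $H$ and comparisons $(<,=,>)$ of available numbers. All other computation is free. It satisfies two conditions.*

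1. *If $y=Ax$ with $x$ $k$-sparse, it returns $x$ after at most $S$ operations and comparisons.*
2. *On every input, any vector $\hat x$ that it returns consists of available numbers and satisfies $A\hat x=y$.*

Algorithm 1 of [2] stops only when $y=A\hat x$. It is a checking decoder of order $\Theta(n)$, cost $O(n)$ and height one, and its matrix has an encoder of size $O(n)$ and height one. We ask whether either property is compatible with a $(\Theta(n),O(1))$-spread kernel.

Below the Euclidean exponent, sparse matrices are known to suffice. The following is a consequence of [12, Corollary 5]; explicit $\ell_p$-spread subspaces were given by Karnin [17].

**Theorem 1 ([12]).** *Fix $1\le p<2$ and a rational $\rho\in(0,1)$. There are constants $d$, $C$ and $\alpha>0$ such that, for infinitely many $n$, some $\{0,\pm1\}$ matrix satisfying (2) has $d$ nonzero entries per row and obeys $\|v\|_p\le C\sigma_{\alpha n}(v)_p$ on its kernel.*

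## III. SPARSE INTEGER EQUATIONS AND LOWER BOUNDS

### A. Presentations

Matrices, encoders and decoders will all be reduced to the same object.

**Definition 4 (Presentation).** *A matrix $B$ with $N\ge n$ columns presents $E\subseteq\mathbb R^n$ if $z\mapsto(z_1,\dots,z_n)$ is a bijection from $\ker B$ onto $E$. The first $n$ columns are the signal columns, and the others are auxiliary.*

Injectivity means that the auxiliary columns are linearly independent. Every matrix presents its own kernel.

For $\beta,\Delta\ge1$, call a matrix *$(\beta,\Delta)$-sparse* if each row has at most $\beta$ nonzero entries and squared norm at most $\beta$, and each column has at most $\Delta$ nonzero entries. We always write $\lambda=\beta\Delta$.

Column degrees can be bounded by *pruning*. Suppose that $B$ has at most $sn$ rows, where $s\ge1$, each with at most $\beta$ nonzero entries. Put $\Delta=\lceil2\beta s/\rho\rceil$ and delete every column with more than $\Delta$ nonzero entries. At most $\rho n/2$ columns are deleted, and deleting a column amounts to setting its variable to zero. With this choice $2\le\lambda\le3\beta^2s/\rho$, and so

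$$2\ln\lambda\le2\ln3+4\ln\beta+2\ln(s/\rho)\le 9\,\frac s\rho\ln(1+\beta). \tag{3}$$

### B. The Main Inequality

The proof approximates the projection onto the kernel by a polynomial in $B^TB$. The polynomial has sparse columns, and a determinant bounds the error.

**Lemma 1 (Sparse approximation of the projection).** *Let $B$ be a $(\beta,\Delta)$-sparse $\nu\times N$ matrix with independent rows, and let $P$ be the orthogonal projection onto $\ker B$. For an integer $r\ge0$ put*

$$F=(I-B^TB/\lambda)^r,\qquad \xi=\|F-P\|_F^2 .$$

*Then every column of $F$ has at most $\lambda^r$ nonzero entries, $F^2=P+(F-P)^2$, and*

$$\xi\,\ln(1+2r/\lambda)\le\nu\ln(1+\beta)-\ln\det(BB^T). \tag{4}$$

*Proof:* A column of $I-B^TB/\lambda$ has at most $1+\Delta(\beta-1)\le\lambda$ nonzero entries, which gives the first claim. The Cauchy–Schwarz inequality in each row gives $\|Bz\|^2\le\lambda\|z\|^2$. Hence the eigenvalues $y_1,\dots,y_\nu$ of $BB^T$ lie in $(0,\lambda]$.

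The matrix $F$ is the identity on $\ker B$ and has eigenvalues $(1-y_j/\lambda)^r$ on the orthogonal complement. This proves the formula for $F^2$ and shows that $\xi=\sum_j(1-y_j/\lambda)^{2r}$.

Let $a=2r/\lambda$ and $\theta_j=1/(1+ay_j)$. Then $(1-y_j/\lambda)^{2r}\le e^{-ay_j}\le\theta_j\le1$. By concavity of the logarithm,

$$\theta_j\ln(1+a)\le\ln(1+\theta_ja)\le\ln(1+1/y_j).$$

Summing over $j$ gives $\xi\ln(1+a)\le\ln\det(I+BB^T)-\ln\det(BB^T)$. Hadamard's inequality bounds $\det(I+BB^T)$ by $(1+\beta)^\nu$. ∎

**Lemma 2 (Spread forces an error).** *In the setting of Lemma 1, let $L$ be diagonal with entries in $[0,1]$. If $L(\ker B)$ is $(k,C)$-spread and $\lambda^r\le k$, then $\|LP\|_F^2\le C^2\xi$.*

*Proof:* For each coordinate vector $e_i$, the vector $LPe_i$ lies in $L(\ker B)$, and $LFe_i$ is $k$-sparse. Therefore $\|LPe_i\|\le C\|L(P-F)e_i\|\le C\|(P-F)e_i\|$. Square and sum over $i$. ∎

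To use Lemma 2 we need $\|LP\|_F$ to be large. This can fail, since the auxiliary variables may be much larger than the signal. The next lemma repairs it at a controlled cost in the determinant.

**Lemma 3 (Rescaling).** *Let $B=[M\ \ Q]$ be $(\beta,\Delta)$-sparse, where $M$ is an invertible $\nu\times\nu$ matrix and $Q$ has $f\ge1$ columns. Let $W=\mathrm{diag}(w_i)$, where $0\le w_i\le1$, at most $n$ of the $w_i$ are nonzero, and $w_i=1$ on the columns of $Q$. Let $h>0$ satisfy*

$$h\ge\nu\ln(1+\beta)-2\ln|\det M|. \tag{5}$$

*Define*

$$T=e^{h/f},\quad t_i=\max(1,Tw_i),\quad B'=B\,\mathrm{diag}(1/t_i),\quad L=\mathrm{diag}(\min(1,Tw_i)).$$

*Then $B'$ is $(\beta,\Delta)$-sparse and $L(\ker B')=W(\ker B)$. The quantities $P$ and $\xi$ of Lemma 1, formed for $B'$, satisfy*

$$\|LP\|_F^2\ge\frac f4,\qquad \xi\,\ln(1+2r/\lambda)\le\frac{3nh}f. \tag{6}$$

*Proof:* The first two claims follow from $t_i\ge1$, from $\ker B'=\mathrm{diag}(t_i)\ker B$, and from $L\,\mathrm{diag}(t_i)=TW$.

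At most $n$ of the $t_i$ differ from $1$, and none exceeds $T$. By the Cauchy–Binet formula, $\det(B'B'^T)\ge T^{-2n}(\det M)^2$. For $B'$, the right side of (4) is thus at most $h+2nh/f$. Since $f\le n$, the second inequality in (6) follows.

For the first inequality put $X=M^{-1}Q$, so that $\ker B=\{(-Xx,x):x\in\mathbb R^f\}$. Hadamard's inequality and (5) give

$$\det(I+X^TX)=\frac{\det(BB^T)}{(\det M)^2}\le e^h=T^f .$$

As $T>1$, at most $f/2$ singular values of $X$ exceed $T$. So $\|Xx\|\le T\|x\|$ on a subspace $U\subseteq\mathbb R^f$ of dimension at least $f/2$.

Take $x\in U$ and $z=\mathrm{diag}(t_i)(-Xx,x)\in\ker B'$. A coordinate with $L_{ii}<1$ belongs to $M$ and has $t_i=1$. The part of $z$ on these coordinates therefore has norm at most $\|Xx\|\le T\|x\|$. The coordinates with $L_{ii}=1$ include those of $Q$, so that part of $z$ has norm at least $T\|x\|$. Hence $\|Lz\|^2\ge\|z\|^2/2$ on a subspace of $\ker B'$ of dimension at least $f/2$. Summing over an orthonormal basis of this subspace gives $\|LP\|_F^2\ge f/4$. ∎

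**Lemma 4 (Determinant criterion).** *In the setting of Lemma 3, suppose that $f\ge\rho n/2$, that $\lambda\ge2$, and that $W(\ker B)$ is $(k,C)$-spread. Then*

$$\ln\ln k\le\Gamma+2\ln\lambda,\qquad\text{where }\ \Gamma=\frac{48C^2h}{\rho^2n}.$$

*Proof:* Take $r=\lfloor\ln k/\ln\lambda\rfloor$. Lemma 2, applied to $B'$, and (6) give $f/4\le C^2\xi$. Using (6) again,

$$\ln(1+2r/\lambda)\le12C^2nh/f^2\le\Gamma .$$

Since $\lambda\ge2$, we have $r+1\le(\lambda/2)(1+2r/\lambda)\le(\lambda/2)e^\Gamma$. Thus $\ln k<(r+1)\ln\lambda\le\lambda^2e^\Gamma$. ∎

Integrality now supplies the determinant bound.

**Theorem 2 (Main inequality).** *Let $E\subseteq\mathbb R^n$ be $(k,C)$-spread, with $\dim E\ge\rho n$. Suppose that $E$ is presented by an integer matrix with at most $sn$ rows, each of squared norm at most $\beta$, where $s,\beta\ge1$. Then*

$$\ln\ln k\le\frac{60\,C^2}{\rho^2}\;s\,\ln(1+\beta). \tag{7}$$

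*Proof:* An integer row of squared norm at most $\beta$ has at most $\beta$ nonzero entries. Prune the matrix, and then keep a maximal independent set of rows. The result $B$ is $(\beta,\Delta)$-sparse and has $\nu\le sn$ rows. Its kernel has dimension $f\ge\rho n/2$, and its auxiliary columns are still independent.

Extend the auxiliary columns to a basis $M$ of the column space, and write $B=[M\ \ Q]$. All columns of $Q$ are signal columns. Put $w_i=1$ on the signal columns and $w_i=0$ on the auxiliary ones. Up to vanishing coordinates, $W(\ker B)$ is a subspace of $E$, so it is $(k,C)$-spread.

Because $\det M$ is a nonzero integer, (5) holds with $h=sn\ln(1+\beta)$. Lemma 4 and (3) give (7). ∎

*Remarks:* The entries may also be algebraic integers in a real number field of degree $\delta$. Assume that each row has at most $\beta$ nonzero entries, and squared norm at most $\beta$ under every embedding. The norm of $\det M$ is a nonzero integer, so $(\det M)^2\ge\beta^{-\nu(\delta-1)}$. Then (7) holds with its right side multiplied by $\delta$.

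### C. Matrices, Encoders and Decoders

**Corollary 1 (Row degree).** *Let $A$ satisfy (2) and have integer entries of absolute value at most $H$, with at most $d$ nonzero entries per row, where $d,H\ge1$. If $\ker A$ is $(k,C)$-spread, then*

$$1+dH^2\ge(\ln k)^{\rho^2/(60C^2)}.$$

*For fixed $\rho$, $d$ and $H$, the kernel of every such matrix has distortion $\Omega(\sqrt{\log\log n})$.*

*Proof:* Apply Theorem 2 to $A$ with $s=1$ and $\beta=dH^2$. For the last claim let $\kappa$ be the distortion. Either $\kappa>n^{1/4}/2$, or we may take $k=\lfloor\sqrt n\rfloor$ and $C=2\kappa$ in (7). ∎

**Theorem 3 (Encoding complexity).** *Let $A$ satisfy (2) and have an encoder of size $S$ and height $H$. If $\ker A$ is $(k,C)$-spread, then*

$$S+n\ge\frac{\rho^2\,n\ln\ln k}{60\,C^2\ln(1+5H^2)}.$$

*The same bound holds for an encoder of an injective map into $\mathbb R^n$ whose range is $(k,C)$-spread and has dimension at least $\rho n$.*

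*Proof:* For each operation introduce an auxiliary variable $z$ and the equation $cz-au-bu'=0$. Its squared norm is at most $5H^2$, even when $u$ and $u'$ are the same variable. Add $m$ equations setting the outputs to zero. The inputs determine all the other variables, so these equations present $\ker A$. Apply Theorem 2 with $s=(S+n)/n$.

For the range of an injective map, make the inputs auxiliary as well, and equate the $n$ outputs to the signal variables. By injectivity the signal determines the inputs. This is again a presentation with at most $S+n$ rows. ∎

The next theorem puts no restriction on the entries of $A$ or on the cost of applying it.

**Theorem 4 (Recovery complexity).** *Let $A$ satisfy (2) and have a checking decoder of order $k$, cost $S$ and height $H$. If $\ker A$ is $(k,C)$-spread, then*

$$S+2n\ge\frac{\rho^2\,k\ln\ln k}{120\,C^2\ln(1+5H^2)}.$$

*Proof:* A nonzero spread subspace has $k<n$. Partition the coordinates into $q=\lceil n/k\rceil\le2n/k$ sets $I_1,\dots,I_q$ of size at most $k$.

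Fix $j$ and run the decoder on the inputs $Ax$ with $x$ supported on $I_j$. Only finitely many sequences of comparison outcomes occur. A real vector space is not a finite union of proper subspaces, so one sequence occurs for a set of vectors $x$ that spans $\mathbb R^{I_j}$. Along this branch every available number is a fixed linear function of $y$. Let $G_jy$ be the returned vector, and let $V_j$ be the subspace on which all the comparisons with outcome "$=$" hold. By the spanning property,

$$Ax\in V_j\quad\text{and}\quad G_jAx=x\qquad\text{for all }x\text{ supported on }I_j. \tag{8}$$

Let $y_0$ be an input that follows the branch. Every $y\in V_j$ close enough to $y_0$ follows it too, because the strict inequalities persist. The second condition of Definition 3 gives $AG_jy=y$ for these $y$. By linearity,

$$AG_jy=y\qquad\text{for all }y\in V_j. \tag{9}$$

Now form a system with signal variables $x$ and auxiliary vectors $y^{(1)},\dots,y^{(q)}\in\mathbb R^m$. For each $j$, write down the operations and the equalities of the chosen branch on input $y^{(j)}$. This takes at most $S$ equations. Add $n$ equations stating that $G_jy^{(j)}=x_{I_j}$, where $x_{I_j}$ agrees with $x$ on $I_j$ and vanishes elsewhere. Finally impose $\sum_jy^{(j)}=0$, which takes at most $qm$ equations if partial sums are introduced. Every equation has integer coefficients and squared norm at most $5H^2$.

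By (8), each $x\in\ker A$ extends to a solution with $y^{(j)}=Ax_{I_j}$. Conversely, in any solution (9) forces $y^{(j)}=Ax_{I_j}$. Then $Ax=0$, and $x$ determines every auxiliary variable. So the system presents $\ker A$ with at most $q(S+2n)$ rows. Apply Theorem 2 with $s=2(S+2n)/k$. ∎

*Remarks:* When $k=\Theta(n)$ and $\rho$, $C_0$ and $H$ are fixed, Theorems 3 and 4 show that (1) costs $\Omega(n\log\log n)$ in both models. The second part of Theorem 3 gives the same bound for constant-distortion embeddings of $\ell_2^n$ onto a Euclidean section of $\ell_1^{O(n)}$. Good codes over finite fields, in contrast, can be encoded in linear time [18].

The exponent $2$ is the exact threshold. For $p<2$, stack a matrix from Theorem 1 on a matrix from [2], each with at most $(1-\rho)n/2$ rows. The kernel satisfies the $\ell_p$ inequality of Theorem 1, and $O(n)$ additions and subtractions apply the matrix. Running the algorithm of [2] and then checking the other rows gives a checking decoder of order $\Theta(n)$, height one and cost $O(n)$.

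## IV. MEASUREMENT GRAPHS WITH ARBITRARY REAL WEIGHTS

One might hope to escape Theorem 2 by putting real weights, possibly of very different sizes, on the edges. In this section a matching takes over the role of integrality. The normalization below is the assignment scaling of numerical linear algebra [19].

**Lemma 5 (Scaling by a matching).** *Let $B_0$ be a real matrix whose columns are divided into signal and auxiliary ones. Suppose that its graph has a matching covering all rows and all auxiliary columns. After scaling rows and columns by positive numbers and reordering the columns, $B_0$ becomes $B=[M\ \ Q]$, where all entries have absolute value at most $1$, and $M$ is square with diagonal entries $\pm1$. Moreover, there are weights $w_i\in[0,1]$, equal to $0$ on the auxiliary columns and to $1$ on the columns of $Q$, such that $W(\ker B)$ consists of the signal parts of the vectors in $\ker B_0$.*

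*Proof:* Among the matchings described, choose one that maximizes the sum of $\ln|(B_0)_{ji}|$ over its edges. The corresponding bipartite matching polytope is integral. Linear programming duality therefore gives numbers $\phi_j,\psi_i$ with

$$\phi_j+\psi_i\ge\ln|(B_0)_{ji}|$$

on all edges, and with equality on the matching. In addition, $\psi_i\ge0$ on the signal columns and $\psi_i=0$ on the unmatched columns.

Multiply row $j$ by $e^{-\phi_j}$ and column $i$ by $e^{-\psi_i}$. Let $M$ consist of the matched columns, ordered so that the matching is its diagonal. Since $\ker B_0=\mathrm{diag}(e^{-\psi_i})\ker B$, we may take $w_i=e^{-\psi_i}$ on the signal columns. ∎

**Theorem 5 (Graphs of large girth).** *Let $A$ be any real matrix satisfying (2), with at most $d\ge1$ nonzero entries per row, whose graph has girth at least $g\ge4$. If $\ker A$ is $(k,C)$-spread, then*

$$\ln\min\{g,\ln k\}\le\frac{105\,C^2}{\rho^2}\ln(1+d).$$

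*Proof:* Prune $A$ with $s=1$ and $\beta=d$, and keep a maximal independent set of rows. A nonzero maximal minor supplies a matching that covers these rows. Lemma 5 gives a $(d,\Delta)$-sparse matrix $B=[M\ \ Q]$ with independent rows. Here $Q$ has $f\ge\rho n/2$ columns, and $W(\ker B)$ is $(k,C)$-spread.

The matrix $M$ may be singular, so we compare it with a matrix $M^\circ$ that differs only in its diagonal signs. The $j$th leading principal minor equals the $j$th diagonal entry times the preceding minor, plus a term not involving that entry. Choosing the signs in order, we can make these minors nondecreasing in absolute value. Thus $|\det M^\circ|\ge1$.

Apply Lemma 3 to $B^\circ=[M^\circ\ \ Q]$ with $h=n\ln(1+d)$, obtaining $t_i$ and $L$. Take $g$ to be an integer, and put

$$r=\min\{\lfloor(g-1)/4\rfloor,\ \lfloor\ln k/\ln\lambda\rfloor\}.$$

Let $F^\circ,P^\circ,\xi^\circ$ be the objects of Lemma 1 for $B^\circ\mathrm{diag}(1/t_i)$, and let $F,P,\xi$ be those for $B\,\mathrm{diag}(1/t_i)$.

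A diagonal entry of $F^2$ is a weighted sum over closed walks of length at most $4r<g$. The edges of such a walk form a tree, so each is used an even number of times. The signs therefore play no role, and $F^2$ and $(F^\circ)^2$ have the same diagonal. Both kernels have dimension $f$, so

$$\xi=\mathrm{tr}\,F^2-f=\xi^\circ .$$

From $F^2=P+(F-P)^2$ and (6) we also obtain

$$\|LP\|_F^2\ge\mathrm{tr}(L^2F^2)-\xi=\mathrm{tr}\big(L^2(F^\circ)^2\big)-\xi\ge\|LP^\circ\|_F^2-\xi\ge f/4-\xi .$$

The matrix $L$ maps the kernel of $B\,\mathrm{diag}(1/t_i)$ onto $W(\ker B)$. Lemma 2 thus gives $f/4\le(C^2+1)\xi\le2C^2\xi^\circ$. By (6),

$$\ln(1+2r/\lambda)\le\Gamma':=96\,C^2\rho^{-2}\ln(1+d).$$

As in Lemma 4, $r+1\le(\lambda/2)e^{\Gamma'}$. By the choice of $r$, either $g\le4(r+1)$ or $\ln k<(r+1)\ln\lambda$. In both cases $\min\{g,\ln k\}\le\lambda^2e^{\Gamma'}$, and (3) finishes the proof. ∎

*Remarks:* A few short cycles do no harm, because one column can be deleted from each. For a small constant $\gamma>0$, a random biregular graph of fixed degrees has, with high probability, only $o(n)$ cycles of length at most $\gamma\ln n$. Hence no choice of real weights on such a graph, even one made after seeing the graph, yields (1) with $k=\Theta(n)$ and fixed $C_0$. The bound of [12] is quantitatively much stronger, but it is proved for random signs only.

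On a general graph, a slight perturbation of the weights is enough. The determinant estimate used here is in the spirit of [20].

**Theorem 6 (Perturbed weights).** *Let $B_0$ be a real presentation with $R\le sn$ rows, where $s\ge1$, and at least $R+\rho n$ columns. Suppose that each row has at most $d\ge1$ nonzero entries. Multiply the entries by independent factors uniform on $[1-\tau,1+\tau]$, where $0<\tau\le1/2$. Let $\tilde E$ consist of the signal parts of the vectors in the new kernel. With probability at least $1-e^{-n}$, every pair $(k,C)$ for which $\tilde E$ is $(k,C)$-spread satisfies*

$$\ln\ln k\le\frac{700\,C^2}{\rho^2}\;s\,\ln(d/\tau).$$

*Proof:* Prune $B_0$ with $\beta=3d$. The remaining auxiliary columns are independent, so some matching covers them. Extend it by augmenting paths to a maximum matching, of size $\nu$, which still covers them. Keep the $\nu$ matched rows and apply Lemma 5. None of these choices depends on the random factors.

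After the perturbation, the scaled matrix $[\tilde M\ \ \tilde Q]$ is $(3d,\Delta)$-sparse, and $\tilde Q$ has $f\ge\rho n/2$ columns. The rank of a matrix is at most the size of a maximum matching in its graph. So if $\tilde M$ is invertible, the retained rows span all the rows of the pruned and perturbed matrix. In that case $W(\ker[\tilde M\ \ \tilde Q])$ is, up to vanishing coordinates, a subspace of $\tilde E$.

If $\omega$ is uniform on $[1-\tau,1+\tau]$ and $a\ne0$, then for every $b$,

$$\mathbb E|a\omega+b|^{-1/2}\le\frac{|a|^{-1/2}}{2\tau}\int_{-\tau}^{\tau}|t|^{-1/2}\,dt=\frac{2|a|^{-1/2}}{\sqrt\tau}.$$

Condition on the off-diagonal entries of $\tilde M$, and apply this to its leading principal minors in turn. We get $\mathbb E|\det\tilde M|^{-1/2}\le(2/\sqrt\tau)^\nu$. By Markov's inequality, with probability at least $1-e^{-n}$,

$$-2\ln|\det\tilde M|\le\nu\ln(16/\tau^2)+4n .$$

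On this event the right side of (5) is at most $sn\ln(64d/\tau^2)+4n\le14\,sn\ln(d/\tau)$. Take the last quantity as $h$ in Lemma 4. By (3), $2\ln\lambda\le18(s/\rho)\ln(d/\tau)$, and $48\cdot14+18<700$. ∎

*Remarks:* Theorem 6 covers encoders with arbitrary real constants, through the equations in the proof of Theorem 3, with $d=3$ and $s=(S+n)/n$. The decoder is allowed to know the perturbed constants exactly.

## V. NOISY MEASUREMENTS

So far the measurements have been exact. Suppose now that, for all $k$-sparse $x$ and all $e$, the vector recovered from $Ax+e$ is within $C\|e\|/\|A\|$ of $x$. Taking $e=-Ax$ gives

$$\|Ax\|\ge\|A\|\,\|x\|/C\qquad\text{for all }k\text{-sparse }x. \tag{10}$$

A restricted isometry of order $\Theta(n)$ also satisfies (10) with constant $C$. Under this hypothesis, the polynomial of Lemma 1 combines with Morgenstern's argument [13] to give a larger bound.

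**Theorem 7 (Encoding with noise tolerance).** *Let $A\ne0$ satisfy (2) and (10). If $A$ has an encoder consisting of $S$ additions and subtractions, then*

$$S+n\ge\frac{\rho}{8C^4}\,n\log_2k .$$

*Proof:* Put $\mu=\|A\|^2$. Since $A$ is an integer matrix, each row and each column has at most $\mu$ nonzero entries. The projection $P$ onto $\ker A$ has trace at least $\rho n$, so $P_{ii}\ge\rho$ for some $i$.

Let $r=\lceil C^2/\rho\rceil$ and $x=(I-A^TA/\mu)^re_i$. Then $x$ has at most $\mu^{2r}$ nonzero entries, and $\|x\|^2\ge\|Pe_i\|^2\ge\rho$. Also

$$\|Ax\|^2\le\mu\max_{0\le t\le1}t(1-t)^{2r}\le\frac{\mu}{2r}<\frac{\mu\|x\|^2}{C^2}.$$

By (10), $x$ is not $k$-sparse. Hence $\mu^{2r}>k$, and since $r\le2C^2/\rho$,

$$\ln\mu>\frac{\rho\ln k}{4C^2}. \tag{11}$$

Applying (10) to the coordinate vectors gives $\mathrm{tr}(A^TA)\ge n\mu/C^2$. On $[0,\mu]$ we have $\ln(1+t)\ge(t/\mu)\ln(1+\mu)$. Therefore

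$$\ln\det(I+A^TA)\ge\frac n{C^2}\ln(1+\mu). \tag{12}$$

On the other hand, consider the matrix whose rows are the linear forms available in the encoder. Each addition or subtraction at most doubles its largest minor in absolute value. So every minor of $A$ is at most $2^S$ in absolute value. The determinant in (12) is the sum of the squares of all the minors of $A$, including the empty one, and there are at most $4^n$ of them. It is thus at most $4^{S+n}$. Combining this with (11) and (12) proves the theorem. ∎

*Remarks:* The order $n\log k$ is attained when $\rho=1/2$, $n$ is a power of two, and $k\le c\,n/\ln^4n$ for a small absolute constant $c$. By [21], there is a power of two $b\le n$, with $\log b=O(\log k)$, such that some set of at most $b/2$ rows of the $b\times b$ Walsh–Hadamard matrix satisfies (10) with an absolute constant. The block-diagonal matrix with $n/b$ such blocks also satisfies (10), and it is applied with $n\log_2b$ additions and subtractions.

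## VI. CONCLUSIONS

We have shown that a constant-factor Euclidean guarantee for all signals, with $k=\Theta(n)$ and a constant fraction of the measurements saved, forces superlinear work on encoders and checking decoders with bounded integer coefficients. In particular, no improvement in the construction of bounded-degree expanders can give their adjacency matrices the guarantee (1). The $\ell_p$ analogue is attainable for every $1\le p<2$. Real weights do not help on graphs of bounded row degree and large girth, or when the weights are subject to fixed random tolerances.

Two problems remain. The first is to find the true order of the cost for exact measurements; we do not claim that $n\log\log n$ is tight. The second is to treat real weights of unlimited precision on arbitrary graphs. Shrinking the auxiliary variables turns any linear-size encoder with a Euclidean kernel into a matrix with at most three nonzero entries per row and a Euclidean kernel. An impossibility theorem for all real sparse matrices would therefore give superlinear lower bounds for linear circuits with unrestricted constants.

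## REFERENCES

[1] E. Candès, J. Romberg and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, 2006.

[2] W. Xu and B. Hassibi, "Efficient compressive sensing with deterministic guarantees using expander graphs," *Proc. IEEE Information Theory Workshop*, 2007.

[3] S. Jafarpour, W. Xu, B. Hassibi and R. Calderbank, "Efficient and robust compressed sensing using high-quality expander graphs," arXiv:0806.3802.

[4] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, "Combining geometry and combinatorics: a unified approach to sparse signal recovery," arXiv:0804.4666.

[5] P. Indyk and M. Ružić, "Near-optimal sparse recovery in the $L_1$ norm," *Proc. FOCS*, 2008.

[6] B. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[7] B. Kashin and V. Temlyakov, "A remark on compressed sensing," *Math. Notes*, vol. 82, 2007.

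[8] A. Cohen, W. Dahmen and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[9] V. Guruswami, J. Lee and A. Razborov, "Almost Euclidean subspaces of $\ell_1^N$ via expander codes," *Combinatorica*, vol. 30, 2010.

[10] V. Guruswami, J. Lee and A. Wigderson, "Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals," *Proc. RANDOM*, 2008.

[11] P. Indyk and S. Szarek, "Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction," *Proc. RANDOM*, 2010.

[12] V. Guruswami, P. Manohar and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of sparse random matrices," arXiv:2108.13578.

[13] J. Morgenstern, "Note on a lower bound of the linear complexity of the fast Fourier transform," *J. ACM*, vol. 20, 1973.

[14] N. Ailon, "An $\Omega((n\log n)/R)$ lower bound for Fourier transform computation in the $R$-well conditioned model," *ACM Trans. Comput. Theory*, vol. 8, 2016.

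[15] J. Nelson and H. Nguyen, "Sparsity lower bounds for dimensionality reducing maps," *Proc. STOC*, 2013.

[16] W. Lück, "Approximating $L^2$-invariants by their finite-dimensional analogues," *Geom. Funct. Anal.*, vol. 4, 1994.

[17] Z. Karnin, "Deterministic construction of a high dimensional $\ell_p$ section in $\ell_1^n$ for any $p<2$," *Proc. STOC*, 2011.

[18] D. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inform. Theory*, vol. 42, 1996.

[19] M. Olschowka and A. Neumaier, "A new pivoting strategy for Gaussian elimination," *Linear Algebra Appl.*, vol. 240, 1996.

[20] O. Friedland and O. Giladi, "A simple observation on random matrices with continuous diagonal entries," *Electron. Commun. Probab.*, vol. 18, 2013.

[21] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.
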